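# Sharp Bounds for Recovering a Trajectory of Bounded Variation from Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\colon[0,1]\to[0,1]$ have total variation at most $1$. Suppose that one knows the moments $\int f(t)^it^j\,dt$ for $i\le m$, $j\le n$, where $2\le m\le n$; equivalently, the first $n+1$ Legendre–Fourier coefficients of $f,f^2,\dots,f^m$. We prove that for each $1\le p<\infty$ the smallest worst-case $L_p$ error with which $f$ can be recovered is of order
$$n^{-1/p}(\log m)^{-3(1-1/p)}.$$
Likewise, among measures on $[0,1]^2$ with Lebesgue time marginal that share these moments with such a trajectory, the largest mean conditional variance is of order $1/(n\log^3m)$. So in the worst case the higher powers improve on the rate given by the Legendre–Fourier coefficients of $f$ alone, but only by a logarithmic factor.

*Key words:* moment problem; Legendre–Fourier series; optimal recovery; Green function

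*2020 Mathematics Subject Classification:* 44A60; 42C10; 41A46; 31A15

## 1 Introduction

This paper asks how precisely finitely many moments locate a measure that is supported on a trajectory. Let $\mathcal Y$ be the set of probability measures $d\mu(x,t)$ on $[0,1]^2$ whose $t$-marginal is the Lebesgue measure, and let $\gamma_i(j)=\int x^it^j\,d\mu$. A measurable function $f\colon[0,1]\to[0,1]$ defines the element $\mu_f=\delta_{f(t)}(dx)\,dt$ of $\mathcal Y$.

Lasserre [11] gave conditions on all the moments of $\mu\in\mathcal Y$ for $\mu$ to be of this form. A triangular matrix $\boldsymbol\Delta$ converts $\boldsymbol\gamma_i=(\gamma_i(j))_j$ into Legendre–Fourier coefficients, and the conditions say that $\boldsymbol\Delta\boldsymbol\gamma_i$ represents the $i$-th power of the function represented by $\boldsymbol\Delta\boldsymbol\gamma_1$. His paper ends by asking what can be concluded from finitely many, possibly approximate, moments. We study the following quantitative form of that question. Suppose that:

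- $f$ belongs to the class $\mathcal V$ of functions $[0,1]\to[0,1]$ of total variation at most $1$, and
- $\mu\in\mathcal Y$ has the same moments $\gamma_i(j)$ as $\mu_f$ for $i\le m$, $j\le n$, which we write $\mu\sim_{m,n}\mu_f$.

How far can $\mu$ be from the graph of $f$, or from being supported on any graph?

**Motivation.** Moments of this kind are what relaxations of optimal control and optimal transport problems provide [3, 11]. The class $\mathcal V$ contains the monotone transport maps and, after scaling, the bang-bang controls with finitely many switches. There are two ways of using such data.

– *Legendre–Fourier series.* By Parseval's identity, the mean conditional variance of $x$ given $t$ is
$$v(\mu):=\int_0^1\operatorname{Var}(x\mid t)\,dt=\gamma_2(0)-\|\boldsymbol\Delta\boldsymbol\gamma_1\|^2 .$$
It vanishes exactly when $\mu$ is supported on a trajectory. So when all $j$ are available, the powers $i\ge3$ are redundant. If $\mu\sim_{2,n}\mu_f$ with $f\in\mathcal V$, truncating the series gives $v(\mu)=O(1/n)$. Similarly, the first $n+1$ coefficients determine $f\in\mathcal V$ to within $O(n^{-1/p})$ in $L_p$.

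– *Nonlinear recovery.* Marx, Pauwels, Weisser, Henrion and Lasserre [12] use all moments of degree at most $2d$, through the Christoffel–Darboux kernel. They prove the $L_1$ rate $O(d^{-1/4})$ for functions of bounded variation, and observe numerically that jumps are recovered without the Gibbs phenomenon. Henrion and Lasserre [5] recover the higher moments asymptotically from those with $i\le1$, and report a similar advantage over polynomial approximation. See also [6].

Every $f\in\mathcal V$ is uniformly within $1/n$ of a step function with $O(n)$ jumps, and a few higher powers can locate jumps exactly (Example 3.4). One might therefore hope that the mixed moments give the rate $1/n$ in every $L_p$. We know of no earlier lower bound for this problem.

**Contribution.** We determine the worst case up to constant factors, for all $2\le m\le n$. The largest value of $v(\mu)$ is of order $1/(n\log^3m)$. For $1\le p<\infty$, the optimal $L_p$ recovery error on $\mathcal V$ is of order $n^{-1/p}(\log m)^{-3(1-1/p)}$.

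For the lower bound we construct two step functions in $\mathcal V$, depending on $m$ and $n$, whose moments agree exactly and which differ by $c/\log^3m$ on a set of measure $c(\log^3m)/n$. Hence no method improves the exponent of $n$, and a bounded number of powers gains at most a constant factor. The upper bound shows that the logarithmic gain is real. For $p=1$ there is no gain, and the upper bound is a routine consequence of Jackson's theorem, like the Wasserstein bound in [9].

The exponent $3$ arises as follows. To hide an oscillation from polynomials, the trajectory must cross the same levels repeatedly at each of about $\log m$ scales around it. About $\log^2m$ crossings are needed per scale: one factor because each crossing is brief, and one to keep the losses from accumulating over the scales.

## 2 Notation, definitions and preliminary results

### 2.1 Notation and definitions

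Throughout, $L=\log m$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. "Large" means larger than an absolute threshold, chosen after the numbered constants.

Let $\Pi_n$ be the real polynomials of degree at most $n$, and $\Pi_{m,n}$ the real polynomials $P(x,t)$ of degree at most $m$ in $x$ and $n$ in $t$. Write $\|\cdot\|_E$ for the supremum norm on $E$, and $|E|$ for the Lebesgue measure. Step functions have finitely many steps and take a one-sided value at each jump. For $f,g\colon E\to[0,1]$ put $d\sigma_{f,g}=(1_{x<f(t)}-1_{x<g(t)})\,dx\,dt$ on $[0,1]\times E$, so that
$$\int\partial_xP\,d\sigma_{f,g}=\int_E\big(P(f(t),t)-P(g(t),t)\big)\,dt .$$

Markov's inequality $\|p'\|_I\le2M^2\|p\|_I/|I|$, for $p\in\Pi_M$ and an interval $I$ (see [4]), implies
$$\|p\|_I\le\frac{8M^2}{|I|}\int_I|p|,\qquad \|p\|_I\le2\|p\|_X,\tag{2.1}$$
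whenever every point of $I$ is within $|I|/(4M^2)$ of $X\subset I$. Also, $|p(t)|\le(2|t|)^M\|p\|_{[-1,1]}$ for $|t|\ge1$.

For odd $\nu$ let $\phi_\nu(z)=\pm T_\nu(z)/(\nu z)$, where $T_\nu$ is the Chebyshev polynomial and $\phi_\nu(0)=1$. Then $\phi_\nu(\sin\theta)=\sin\nu\theta/(\nu\sin\theta)$, and $\phi_\nu(z)=\prod(1-z^2/x_j^2)$ with $x_j$ real and $\sum x_j^{-2}=(\nu^2-1)/6$. Hence
$$|\phi_\nu(t)|\le\min\Big(1,\frac1{\nu|t|}\Big)\ \text{ on }[-1,1],\qquad|\phi_\nu(z)|\ge1-\frac{\nu^2|z|^2}6\ \text{ for }|z|\le\frac1\nu .\tag{2.2}$$

For a finite union $E$ of nondegenerate compact intervals, $G_E$ is the Green function of its complement with pole at infinity, extended by $0$ on $E$. We use standard potential theory [14], including the Bernstein–Walsh inequality $|p(z)|\le\|p\|_Ee^{MG_E(z)}$ for $p\in\Pi_M$. The explicit formula for one interval gives
$$G_E(z)\le C\sqrt{\operatorname{dist}(z,I)/|I|},\qquad G_E(z)\le C\sqrt{\operatorname{dist}(z^2,[R^2,1])}.\tag{2.3}$$
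The first bound holds if $E$ contains the interval $I$, and the second if $E\supset\{R\le|t|\le1\}$ with $R\le1/2$. Finally, put
$$\ell_z(a)=\log|1-z^2/a^2| .$$

### 2.2 Some preliminary results

The first five statements serve the lower bound. We begin with a variant of the classical $L_1$ duality argument for the Markov moment problem [10]; compare also [7].

**Lemma 2.1.** *Let $y$ be a step function on a finite union $E$ of bounded intervals, let $\eta>0$, and put $\nabla P(t)=P(y(t)+\eta,t)-P(y(t),t)$. Let $\Lambda$ be a linear functional on $\Pi_{m,M}$ with $|\Lambda(P)|\le\frac12\int_E|\nabla P|$. Then there are step functions $f,g$ on $E$, with $\{f,g\}=\{y,y+\eta\}$ pointwise, such that*
$$\int_E\big(P(f(t),t)-P(g(t),t)\big)\,dt=\Lambda(P),\qquad P\in\Pi_{m,M}.$$
*For each value $y_0$ of $y$, they have at most $M+1$ jumps in the interior of $\{y=y_0\}$.*

*Proof.* The convex function $\int_E|t^{M+1}+\nabla P|\,dt-\Lambda(P)$ depends only on $\nabla P$ and is coercive in $\nabla P$. So it has a minimizer $P_0$. On $\{y=y_0\}$ the function $t^{M+1}+\nabla P_0$ is a single polynomial of degree $M+1$. Its sign $s$ is therefore nonzero almost everywhere, and differentiation at $P_0$ gives $\int_Es\,\nabla P=\Lambda(P)$. Take $f=y+\eta(1+s)/2$ and $g=y+\eta(1-s)/2$. ∎

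Next we construct very thin sets, with only $O(\log^3M)$ components, that control polynomials of degree $M$ near the origin. Their geometric spacing recalls Newman's nodes [13]. Put $S=\lceil2\log M\rceil$, $N=4M^2$, $k=\lceil C_0S^2\rceil$, and
$$E_l=\bigcup_{j=0}^{kS-1}\Big\{\pm e^{-s}\colon\ j+\frac l{2N}\le ks\le j+\frac{l+1}{2N}\Big\},\qquad l=0,\dots,N-1 .$$

**Lemma 2.2.** *There are constants $C_0,C_1$ such that for large $M$, all $l$, all $p\in\Pi_M$ and all $z\in\mathbb C$,*
$$|p(z)|\le M^8e^{C_1M|z|}\int_{E_l}|p| .$$

*Proof.* Put $a_0=e^{-S}$ and $\beta(a)=1+\min(1,S^{-1}\log(1/a))$ for $0<a\le1$. The function
$$U(z)=2N\int_{E_l\cap(0,1]}\ell_z(a)\beta(a)\,da$$
is even and continuous, and harmonic off $E_l$. In the variable $s=\log(1/a)\in[0,S]$, the weight $2N1_{E_l}$ has period $1/k$ and mean $1$. On each period, $a\log(1+|z|^2/a^2)$ varies by a bounded factor. Hence
$$U(z)\le C\int_0^\infty\log(1+|z|^2/a^2)\,da\le C_1|z| .$$

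We claim that $U(t)\ge-1/M$ for $a_0\le t\le1$. The function $H(b)=\int_0^b\ell_1(a)\,da$ first increases and then decreases, and $H(0)=H(\infty)=0$. So $H>0$ on $(0,\infty)$. By Fubini's theorem,
$$\int_0^1\ell_t\beta\,da=tH(1/t)+\frac tS\int_{a_0}^1H(b/t)\,\frac{db}b\ge\frac{ct}S,$$
because $[a_0,1]$ contains $[t/2,t]$ or $[t,2t]$. The range $a<a_0$ contributes at most $CSa_0$ to the left side.

Let $\tilde\ell_t=\max(\ell_t,-2S)$. Replacing $\ell_t$ by $\tilde\ell_t$ changes $U(t)$ by at most $CNte^{-2S}\le CtM^{-2}$. By scaling, $a\beta(a)\tilde\ell_t(a)$ has total variation at most $CtS$. So then replacing the periodic weight by its mean costs at most $CtS/k$. Altogether,
$$U(t)\ge\frac{ct}S-\frac{CtS}k-\frac{Ct}{M^2}-CSa_0\ge-\frac1M$$
if $C_0$ and then $M$ are large enough. This proves the claim.

The measure defining $U$ has mass at least $1/2$, so $\log|p|-MU$ is bounded above at infinity. The maximum principle gives $|p(z)|\le e\|p\|_{E_l}e^{MU(z)}$. The components of $E_l$ have length at least $M^{-5}$, and (2.1) finishes the proof. ∎

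**Proposition 2.3.** *For large $M$ there are step functions $f,g\colon[-1,1]\to[0,1]$, of variation at most $C\log^3M$, such that $\sigma_{f,g}$ annihilates $\Pi_{M-1,M}$ and $|f-g|=1$ on a set of measure at least $c(\log^3M)/M$.*

*Proof.* Let $E=\bigcup_lE_l$, $d=S^3$, $r=d/(8C_1M)$ and $A=[-r,r]\setminus E$. The set $E$ fills half of each period. So $|A|\ge r/2$, and $A$ has $O(S^3)$ components.

Apply Lemma 2.1 on $A$, with $y=0$, $\eta=1$ and $\Lambda=0$ on $\Pi_{1,d}$. It defines $f,g$ on $A$, with at most $d+1$ interior jumps, so that $f-g=\pm1$ is orthogonal to $\Pi_d$. For $P\in\Pi_{M,M}$, the contribution of $A$ to $\int\partial_xP\,d\sigma_{f,g}$ is
$$\Lambda(P)=\int_A(f-g)\,p\,dt,\qquad p(t)=P(1,t)-P(0,t).$$

We cancel this contribution on $E$. Let $y=y_l:=l/N$ on $E_l$, so that $y$ consists of $2kS$ staircases, and let $\eta=M^{-4}$. By the mean value theorem and (2.1), every $\psi\in\Pi_M$ satisfies
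$$|\psi(1)-\psi(0)|\le\|\psi'\|_{[0,1]}\le\frac2\eta\max_l|\psi(y_l+\eta)-\psi(y_l)| .$$
The inequality between the outer terms extends to complex $\psi$, by rotating and taking real parts. Apply it to $\psi=P(\cdot,z)$, and apply Lemma 2.2 to each $P(y_l+\eta,\cdot)-P(y_l,\cdot)$. This gives
$$|p(z)|\le2M^{12}e^{d}\int_E|\nabla P|,\qquad|z|\le8r .$$
Subtract from $p$ its Taylor polynomial of degree $d$, which does not change $\Lambda(P)$. By Cauchy's estimates,
$$|\Lambda(P)|\le2M^{12}(e/8)^d\int_E|\nabla P|\le\frac12\int_E|\nabla P| .$$
Define $f,g$ on $E$ by Lemma 2.1 for $-\Lambda$, and put $f=g=0$ off $A\cup E$. Then $\sigma_{f,g}$ annihilates $\Pi_{M-1,M}$.

The set $A$ and the staircases contribute $O(S^3)$ to the variation. The jumps of size $\eta$ contribute $O(\eta N(M+kS))=O(1)$. ∎

When $n$ is much larger than $m$, we shall compress this pair into a short interval $[-\omega,\omega]$ and repair the moments outside it. In the next two lemmas, $m$ is large and $m^2/n\le\omega\le1$. Put $M(\omega)=\lceil C_2n\omega\rceil$ and
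$$[Q]_\omega=\sup\big\{|Q(x,t)|\,(n|t|)^{-8m}\colon\ 0\le x\le1,\ \omega<|t|\le1\big\},$$
with $[Q]_1=0$.

**Lemma 2.4.** *There is a constant $C_2\ge8$ with the following property. If a signed measure $\sigma$ on $[0,1]\times[-\omega,\omega]$ has norm at most $2\omega$ and annihilates $\Pi_{m-1,M(\omega)}$, then*
$$\Big|\int Q\,d\sigma\Big|\le\frac\omega2[Q]_\omega,\qquad Q\in\Pi_{m-1,n}.$$

*Proof.* We may assume $M(\omega)<n$, so that $\omega<1/8$. Choose an odd $\nu\in[1/(4\omega),1/(2\omega)]$. For fixed $x$, the polynomial $Q(x,\cdot)\phi_\nu^{8m}$ has degree at most $2n$. By (2.2), its modulus is at most $(4n\omega)^{8m}[Q]_\omega$ on $\omega\le|t|\le1$. The Bernstein–Walsh inequality, (2.3), (2.2) and $m\le\sqrt{n\omega}$ give
$$|Q(x,z)|\le(5n\omega)^{8m}e^{Cn\omega}[Q]_\omega\le e^{C'n\omega}[Q]_\omega,\qquad|z|\le2\omega,$$
with $C'$ independent of $C_2$. Subtracting the Taylor polynomial in $t$ of degree $M(\omega)$, we get
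$$\Big|\int Q\,d\sigma\Big|\le2\omega\,2^{-M(\omega)}e^{C'n\omega}[Q]_\omega .$$
Now take $C_2$ large enough. ∎

**Lemma 2.5.** *Let $\omega=2^{-j}$, and let $\Lambda$ be a linear functional on $\Pi_{m-1,n}$ with $|\Lambda(Q)|\le\omega[Q]_\omega$. Then $\Lambda(Q)=\int Q\,d\sigma_{f,g}$ for some step functions $f,g\colon[-1,1]\to[0,1]$ that vanish on $(-\omega,\omega)$ and have variation at most $2/(n\omega)$.*

*Proof.* We use induction on $j$. For $j=0$ we have $\Lambda=0$. Let $j\ge1$, $E=\{\omega\le|t|\le2\omega\}$ and $M=M(2\omega)$. We have
$$[Q]_\omega\le(n\omega)^{-8m}\|Q\|_{[0,1]\times E}+[Q]_{2\omega}.$$
So the Hahn–Banach and Riesz theorems give $\Lambda(Q)=\int Q\,d\sigma+\Lambda'(Q)$, where $\sigma$ is a signed measure on $[0,1]\times E$ and
$$\|\sigma\|\le\omega(n\omega)^{-8m},\qquad|\Lambda'(Q)|\le\omega[Q]_{2\omega}.$$

Divide each half of $E$ into $4M^2$ equal cells, and each cell into $m$ equal steps. Put $\eta=M^{-6}$, and let $y=l\eta$ on the $l$-th step of every cell, $l=0,\dots,m-1$. Let $P\in\Pi_{m,M}$ and $J=\int_E|\nabla P|$. The steps have length at least $\omega M^{-3}$, so the two inequalities (2.1) give
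$$|P((l+1)\eta,t)-P(l\eta,t)|\le16M^5J/\omega,\qquad t\in E,\quad 0\le l<m .$$
Lagrange interpolation of $P(\cdot,t)-P(0,t)$ at $0,\eta,\dots,m\eta$, followed by Markov's inequality, yields
$$\|\partial_xP\|_{[0,1]\times E}\le2m^3(m+1)\eta^{-m}\cdot16M^5J/\omega\le M^{7m}J/\omega .$$
Hence $|\int\partial_xP\,d\sigma|\le\big((3C_2)^7/(n\omega)\big)^mJ\le J/2$.

Lemma 2.1 now gives $f,g$ on $E$ such that $\sigma'=\sigma-\sigma_{f,g}$ annihilates $\Pi_{m-1,M}$. Extended by zero, $f$ and $g$ have variation at most $CmM^2\eta\le1/(n\omega)$. Since $\|\sigma'\|\le4\omega$, Lemma 2.4 at $2\omega$ gives
$$\Big|\int Q\,d\sigma'+\Lambda'(Q)\Big|\le2\omega[Q]_{2\omega},\qquad Q\in\Pi_{m-1,n}.$$
By induction, this remaining functional is realized on $|t|\ge2\omega$ with variation at most $1/(n\omega)$. ∎

The last two statements serve the upper bound. They show that thin sets with far fewer than $L^3$ components cannot behave as in Lemma 2.2. Let $m$ be large, and let
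$$L^2\le K\le L^4,\qquad m^{-2}\le r\le m^{-3/4},\qquad R=m^{-1/2}.$$
Call $F\subset[r,1]$ *$K$-thin* if it is a union of at most $K$ intervals $[\alpha,\beta]$, each with $\beta-\alpha\ge m^{-4}$ and $\log(\beta/\alpha)\le m^{-1/10}$. For such an $F$ put
$$E=\{t\colon|t|\in[r,2r]\cup F\cup[R,1]\},\qquad G=G_E .$$
The next proof is a quantitative version of the Poisson integral argument of Benedicks [1]. See [2] for the related question of Lipschitz continuity of Green functions.

**Lemma 2.6.** *There is a constant $c_3\in(0,1]$ such that $G(0)\ge c\,r\exp(c_3L^3/K)$ for every $K$-thin $F$.*

*Proof.* Put $I(t)=\int_t^\infty G(s)s^{-2}\,ds$. Since $G\ge G_{[-1,1]}$, we have $I(1)\ge c$. In each half-plane $G$ dominates the Poisson integral of its boundary values, so
$$G(z)\ge\frac{|\operatorname{Im}z|}{9\pi}I(t),\qquad|z|\le2t.\tag{2.4}$$
Harnack's inequality in $|z|<r$ gives $G(0)\ge G(ir/2)/3\ge crI(r)$. It remains to bound $I(r)$ from below.

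There are at least $L/3$ powers of two $\rho$ in $[8r,R/8]$. Each interval of $F$ meets at most five of the ranges $[\rho/2,4\rho]$. So at least $L/6$ of these ranges meet at most $k:=30K/L$ intervals. Fix such a $\rho$, and choose a point $t_i$ in each interval that meets its range. These intervals have length at most $5\rho m^{-1/10}$. This is at most $\delta m^{-1/20}$, where $\delta=\rho/(12k)$.

By the Vitali covering lemma, the set of $t$ for which some $[t-s,t+s]$ contains more than $s/\delta$ of the $t_i$ has measure at most $6k\delta=\rho/2$. Take $t\in[\rho,2\rho]$ outside this set. The $j$-th nearest $t_i$ is at distance at least $j\delta$ from $t$. In particular $t\notin E$.

Let $b=\lfloor L/100\rfloor$, and let $\Omega$ be the disc $|z-t|<b\delta$. Its radius is at most $\rho/2$, and it meets at most $b$ of the intervals. Let $H$ be harmonic in $\Omega$ with boundary values $|\operatorname{Im}z|/(b\delta)$. Summing over the intervals that meet $\Omega$, put
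$$u(z)=H(z)-\frac{20}L\sum_i\log\frac{3b\delta}{|z-t_i|}.$$
Each logarithm is nonnegative on $\overline\Omega$, and at least $L/20$ on its own interval. So $u\le0$ on $E\cap\Omega$, and $u\le|\operatorname{Im}z|/(b\delta)$ on $\partial\Omega$. By (2.4) and the maximum principle, $G\ge b\delta I(t)u/(9\pi)$ in $\Omega\setminus E$. Moreover,
$$u(t)\ge\frac2\pi-\frac{20}L\sum_{j=1}^b\log\frac{3b}j\ge\frac2\pi-\frac{1+\log3}5>\frac15 .$$
Thus $-I'(t)/I(t)=G(t)/(t^2I(t))\ge cL^2/(K\rho)$ on at least half of $[\rho,2\rho]$. Integrating, and summing over the $L/6$ values of $\rho$, gives $\log(I(r)/I(1))\ge cL^3/K$. ∎

We turn this estimate into a polynomial by discretizing a potential, a standard device in the theory of fast decreasing polynomials [15].

**Proposition 2.7.** *There is a constant $C_4\ge1$ with the following property. Let $m$ be large, let $L^2\le K\le L^4$, let $d\in[L^8,L^8+2]$ be odd, and put*
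$$D=C_4m^{-1}\exp(-c_3L^3/K),\qquad r=dD .$$
*Given a $K$-thin set $F\subset[r,1]$ and at most $K$ real points $b_i$ with $|b_i|\ge r$, there is a polynomial $q$ of degree at most $m/100$ such that:*

1. *$0\le q(t)\le C(1+|t|/D)^{-4}$ for $|t|\le r$, and $q(t)\ge c$ for $|t|\le D$;*
2. *$q(t)\prod_i(1-t/b_i)\ge0$ on $\mathbb R$;*
3. *$|q(t)|\le m^{-10}$ for $|t|\in F$, and $\|q\|_{[-1,1]}\le e^{C\sqrt m}$.*

*Proof.* Note that $m^{-2}\le D\le r\le m^{-3/4}$. Let $G_0$ be the Green function of the complement of $E$ with pole at $0$. This domain contains the disc $|z|<r$ and omits $[r,2r]$. By comparison and scaling,
$$\log^+(r/|z|)\le G_0(z)\le\log^+(r/|z|)+C_5 .$$
Put $B=5d$ and $A=3(C_5+1)B/G(0)$. By Lemma 2.6, $A\le m/400$ if $C_4$ is large enough.

Harnack's inequality gives $AG\ge BG_0$ on $|z|=r/2$, and the maximum principle extends this to $|z|\ge r/2$. Both sides vanish on $E$. Therefore
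$$\Psi(z)=AG(z)-BG_0(z)-B\log(|z|/r)$$
is subharmonic in $\mathbb C$. It is even, harmonic off $E$ (the singularity at $0$ is removable), and equal to $(A-B)\log|z|+O(1)$ at infinity. So
$$\Psi(z)-\Psi(0)=\int\ell_z(a)\,d\kappa(a)$$
for a positive measure $\kappa$ on $[r,1]$ of mass at most $A/2$.

We have $B\le\Psi(0)\le Cd$. Also $\Psi\ge0$ on $|z|=r$, so Harnack's inequality applies to $\Psi$ in $|z|<r$. It follows that
$$\begin{aligned}\Psi(t)-\Psi(0)&\ge-C&&\text{for }|t|\le r/d=D,\\ \Psi(z)-\Psi(0)&\le AG(z)-B\log(e|z|/r)&&\text{for }|z|\ge r.\end{aligned}\tag{2.5}$$

Let $W(z)=\prod_j(1-z^2/a_j^2)$, where the points $a_j\in[r,1]$ have counting function $\lfloor\kappa([r,a])\rfloor$. Then $\deg W\le A$, and $0\le W\le1$ on $[-r,r]$. For $|t|<r$ the function $-\ell_t(a)$ is nonnegative and decreasing in $a\ge r$, so $\log W(t)\ge\int\ell_t\,d\kappa$. By (2.5), $W\ge c$ on $[-D,D]$.

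For $r\le|t|\le1$ put $z=t+im^{-8}$. On $[r,1]$ the function $\ell_z$ is $O(L)$ and has at most two intervals of monotonicity. Integration by parts gives
$$\log|W(t)|\le\log|W(z)|\le\Psi(z)-\Psi(0)+CL .$$
By (2.3), $AG(z)\le C\sqrt m$ in all cases, and $AG(z)\le1$ when $|t|\in F$. So (2.5) shows that $|W(t)|(e|t|/r)^{5d}$ is at most $e^{C\sqrt m}$ for $r\le|t|\le1$, and at most $m^C$ for $|t|\in F$.

With $s=t/r$, define
$$q(t)=W(t)^2\,\phi_d(s)^4\,(1-s^2)^{2d}\prod_i(1-t/b_i).$$
Its degree is at most $2A+9d\le m/100$, and property 2 is clear. For $|s|\le1$ the product of the last two factors lies between $0$ and $\exp(K|s|-2ds^2)\le e$, because $d\ge K^2$. For $|s|\le1/d$ it is at least $1/2$. Together with (2.2), this gives property 1. For $|s|\ge1$ the factors other than $W^2$ have product at most $(2|s|)^{9d}$ in modulus. The bounds on $W$ then give property 3, since $m^Ce^{-d}\le m^{-10}$. ∎

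## 3 Main result

For $\mu\in\mathcal Y$ write $d\mu=\psi(dx\mid t)\,dt$. Recall that $L=\log m$, and that $\mu\sim_{m,n}\mu_f$ means $\int P\,d\mu=\int_0^1P(f(t),t)\,dt$ for all $P\in\Pi_{m,n}$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $2\le m\le n$.*

*(a) There are step functions $f,g\in\mathcal V$ with $\mu_f\sim_{m,n}\mu_g$ such that $|f-g|\ge cL^{-3}$ on a set of measure at least $cL^3/n$.*

*(b) Conversely, let $f\in\mathcal V$ and $\mu\in\mathcal Y$ satisfy $\mu\sim_{m,n}\mu_f$, and put $Z=|x-f(t)|$. Then*
$$\int\min(mZ^2,Z)\,d\mu\le\frac Cn,\tag{3.1}$$
$$\mu\{Z\ge\lambda L^{-3}\}\le\frac{CL^3}n\,e^{-c\lambda},\qquad1\le\lambda\le L.\tag{3.2}$$

*Proof.* **Part (a).** We may take $[-1,1]$ as the time interval. We may also assume that $m$ is large: below a threshold $m_0$, use the pair constructed for $(m_0,\max(n,m_0))$.

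If $n<m^2$, take the pair of Proposition 2.3 with $M=n$. Otherwise choose $\omega=2^{-j}\le1$ with $m^2\le n\omega<2m^2$. Take the pair of Proposition 2.3 with $M=M(\omega)$, and rescale it to $[-\omega,\omega]$. Lemma 2.4 applies to its measure $\sigma_{f,g}$. Lemma 2.5, applied to the functional $-\sigma_{f,g}$, then extends $f,g$ to $[-1,1]$ so that the new measure $\sigma_{f,g}$ annihilates $\Pi_{m-1,n}$.

In both cases $\log M$ is comparable to $L$. So $f$ and $g$ have the same moments for $i\le m$, $j\le n$, their variations are at most $CL^3$, and $|f-g|=1$ on a set of measure at least $cL^3/n$. Dividing both functions by $CL^3$ preserves the equality of moments and proves (a).

**Part (b), inequality (3.1).** Let $\nu$ be the largest odd integer not exceeding $m/2$. Define the even convex polynomial $a\in\Pi_m$ by $a''=\nu\phi_\nu^2$ and $a(0)=a'(0)=0$. By (2.2),
$$c\min(mu^2,|u|)\le a(u)\le2|u|,\qquad|u|\le1 .$$
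Let $J_n$ be a Jackson kernel [4]: an even nonnegative trigonometric polynomial of degree at most $n$, with $\int_{-\pi}^\pi J_n=1$ and $\int_{-\pi}^\pi|\varphi|J_n(\varphi)\,d\varphi\le C/n$. With $t=(1+\cos\theta)/2$ and $\tilde f(\theta)=f(t)$, the formula
$$P(x,t)=\int_{-\pi}^\pi J_n(\varphi)\,a\big(x-\tilde f(\theta-\varphi)\big)\,d\varphi$$
defines an element of $\Pi_{m,n}$. Since $\int_{-\pi}^{\pi}|\tilde f(\theta)-\tilde f(\theta-\varphi)|\,d\theta\le2|\varphi|$, we have $\int P\,d\mu_f\le C/n$. Convexity gives $2a(Z/2)\le P(x,t)+P(f(t),t)$. Integrating against $\mu$ proves (3.1).

**Part (b), inequality (3.2).** For bounded $m$ this follows from (3.1), so let $m$ be large. Put
$$h=\frac\lambda{3L^3},\qquad K=\frac{30}h,\qquad\varepsilon=m^{-1/8}\le\frac h2,\qquad\omega=\frac mn .$$
Then $L^2\le K\le L^4$. Take $D,r$ from Proposition 2.7. Fix $t_0\in[0,1]$, and write
$$x_0=f(t_0),\qquad\tau=(t-t_0)/\omega,\qquad w(t)=|f(t)-x_0|/h .$$
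We shall prove the local estimate
$$\mu\{|\tau|\le D,\ x\ge x_0+2h\}\le C\int_0^1(1+|\tau|/D)^{-4}w(t)\,dt.\tag{3.3}$$
We may assume $x_0+2h\le1$.

*Step 1: choice of a level.* Let $N(y)$ be the number of jumps of $1_{f>y}$, disregarding null sets. The coarea formula gives $\int N(y)\,dy\le1$. Put
$$F_y=\{\tau\colon\ t\in[0,1],\ r\le|\tau|\le1,\ y<f(t)\le y+\varepsilon\}.$$
Over $y\in[x_0+h,x_0+3h/2]$, the mean of $N(y)+N(y+\varepsilon)$ is at most $4/h$. By Fubini's theorem, the mean of $\int_{F_y}d\tau/|\tau|$ is at most $8\varepsilon L/h$. So we can fix $y$ in this range with
$$N(y)+N(y+\varepsilon)\le\frac{12}h,\qquad\int_{F_y}\frac{d\tau}{|\tau|}\le\frac{24\varepsilon L}h\le m^{-1/9}.$$
After lengthening short components, we see that $\{|\tau|\colon\tau\in F_y\}$ is contained, up to a null set, in a $K$-thin set $F$.

*Step 2: a polynomial in $t$.* Consider the function of $\tau\in\mathbb R$ that equals $-1$ when $t\in[0,1]$, $r\le|\tau|\le1$ and $f(t)>y$, and equals $1$ otherwise. Up to a null set, it changes sign at no more than $N(y)+4\le K$ points $b_i$. Let $q$ be given by Proposition 2.7 for $F$ and these points. Choose an odd $\nu\in[8/\omega,10/\omega]$ and an integer $j\in[m/100,m/40]$, and put
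$$\tilde q(t)=q(\tau)\,\phi_\nu(t-t_0)^{2j}\in\Pi_n .$$
For $t\in[0,1]$ the second factor lies in $[0,1]$. By (2.2) it is at least $1/2$ when $|\tau|\le D$. When $|\tau|\ge1$,
$$0\le\tilde q(t)\le e^{C\sqrt m}(2|\tau|)^{m/100}(8|\tau|)^{-m/50}\le m^{-10}\tau^{-4}.$$

*Step 3: a polynomial in $x$.* Let $\chi_0$ be the Bernstein polynomial of degree $\lfloor m/2\rfloor$ of $1_{x\ge y+\varepsilon/2}$. On $[0,1]$ we have $0\le\chi_0\le1$ and $|\chi_0'|\le m$. By Hoeffding's inequality [8], $\chi_0$ is within $\exp(-m^{3/4}/5)$ of this indicator outside $(y,y+\varepsilon)$. Put $\chi=(\chi_0-\chi_0(x_0))^2\in\Pi_m$ and $\delta=m\exp(-m^{3/4}/5)$. Then
$$0\le\chi\le1\ \text{ on }[0,1],\qquad\chi(x)\le\delta|x-x_0|\ \text{ on }[0,y],\qquad\chi\ge1-\delta\ \text{ on }[y+\varepsilon,1].$$

*Step 4: comparison of moments.* Let $u(t)=\int\chi(x)\,\psi(dx\mid t)$ and $u_f(t)=\chi(f(t))$. Since $\chi\tilde q\in\Pi_{m,n}$,
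$$\int_0^1\tilde q\,(u-u_f)\,dt=0.\tag{3.4}$$
We have $w\ge1$ where $f>y$, and $u_f\le\delta w$ where $f\le y$. In particular $u_f\le w$ everywhere. For almost every $t$ with $r\le|\tau|\le1$, one of three cases occurs:

- If $f\le y$, then $\tilde q\ge0$, and $\tilde q(u_f-u)\le e^{C\sqrt m}\delta w$.
- If $y<f\le y+\varepsilon$, then $|\tau|\in F$, and $\tilde q(u_f-u)\le m^{-10}w$.
- If $f>y+\varepsilon$, then $\tilde q\le0$ and $u_f-u\ge-\delta$, so $\tilde q(u_f-u)\le e^{C\sqrt m}\delta w$.

For $|\tau|>1$ we have $\tilde q(u_f-u)\le m^{-10}\tau^{-4}w$. Since $e^{C\sqrt m}\delta\le m^{-10}$ and $D\ge m^{-2}$, all these bounds are at most $C(1+|\tau|/D)^{-4}w$. For $|\tau|<r$, the same bound holds for $\tilde qu_f$. Thus (3.4) gives
$$\int_{|\tau|<r}\tilde q\,u\,dt\le C\int_0^1(1+|\tau|/D)^{-4}w\,dt .$$
On the left, $\tilde q\ge0$ throughout, $\tilde q\ge c$ for $|\tau|\le D$, and $u(t)\ge\frac12\psi([x_0+2h,1]\mid t)$. This proves (3.3).

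*Step 5: averaging.* By the symmetry $x\mapsto1-x$, (3.3) also holds for the event $x\le x_0-2h$. It holds trivially for the event $|f(t)-x_0|\ge h$. Hence it holds for the event $Z\ge3h$. Integrate over $t_0\in[0,1]$, and use $\int|f(t_0+s)-f(t_0)|\,dt_0\le|s|$. The result is
$$\omega D\,\mu\{Z\ge3h\}\le C(\omega D)^2/h .$$
Since $\omega D=C_4n^{-1}e^{-c_3\lambda/90}$, this gives (3.2). ∎

Define the optimal recovery error
$$\mathcal E_p(m,n)=\inf_{\mathcal A}\sup_{f\in\mathcal V}\big\|f-\mathcal A\big((\gamma_i(j))_{i\le m,\,j\le n}\big)\big\|_{L_p},$$
where the $\gamma_i(j)$ are the moments of $\mu_f$, and $\mathcal A$ ranges over all maps into $L_p([0,1])$.

**Corollary 3.2.** *For $2\le m\le n$ and $1\le p<\infty$, with constants depending only on $p$,*
$$\mathcal E_p(m,n)\asymp n^{-1/p}(\log m)^{-3(1-1/p)} .$$
*Moreover, with suprema over all $f\in\mathcal V$ and $\mu\in\mathcal Y$ such that $\mu\sim_{m,n}\mu_f$,*
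$$\sup v(\mu)\asymp\sup\int|x-f(t)|^2\,d\mu\asymp\frac1{n\log^3m}.$$

*Proof.* The pair in Theorem 3.1(a) satisfies $\|f-g\|_{L_p}^p\ge c^{p+1}L^{3-3p}/n$. Any $\mathcal A$ errs by at least $\|f-g\|_{L_p}/2$ on one of the two. The measure $\mu=(\mu_f+\mu_g)/2$ has the same moments, and $v(\mu)=\|f-g\|_{L_2}^2/4$. Since always $v(\mu)\le\int Z^2d\mu$, all the lower bounds follow.

For the upper bounds, apply (3.2) at the integers $\lambda\le L$ and at $\lambda=L$. As $Z\le1$, this gives
$$\int_{Z\ge L^{-3}}Z^p\,d\mu\le\frac{CL^3}n\Big(L^{-3p}\sum_{\lambda\ge1}(\lambda+1)^pe^{-c\lambda}+m^{-c}\Big)\le\frac{C_pL^{3-3p}}n.\tag{3.5}$$
(For $m=2$ the domain of integration is empty.) Where $Z<L^{-3}$ we have $Z^2\le CL^{-3}\min(mZ^2,Z)$. So (3.1) and (3.5) give $\int Z^2d\mu\le C/(nL^3)$.

Finally, let $\mathcal A$ return any $g\in\mathcal V$ with the given moments. The odd periodic function $\Phi(\theta)=(f-g)\big(\frac{1+\cos\theta}2\big)\sin\theta$ has variation at most $C$. It is orthogonal to all trigonometric polynomials of degree at most $n$, because $f-g\perp\Pi_n$. Hence $\Phi=\Phi-J_n*\Phi$, and $\|f-g\|_{L_1}\le C/n$. So the set $\{|f-g|<L^{-3}\}$ contributes at most $CL^{3-3p}/n$ to $\|f-g\|_{L_p}^p$. The rest is bounded by (3.5) with $\mu=\mu_g$. ∎

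**Remark 3.3.** The polynomials of total degree at most $d\ge4$ lie between $\Pi_{\lfloor d/2\rfloor,\lfloor d/2\rfloor}$ and $\Pi_{d,d}$. So for the moments of total degree at most $d$, the optimal error on $\mathcal V$ is of order $d^{-1/p}(\log d)^{-3(1-1/p)}$. The lower bound applies in particular to the estimator of [12].

**Example 3.4.** Let $f$ be a step function with two values $\alpha<\beta$ and $d$ jumps, and let $\mu\in\mathcal Y$ satisfy $\mu\sim_{4,d}\mu_f$. Testing with $(x-\alpha)^2(x-\beta)^2$ shows that $x\in\{\alpha,\beta\}$ $\mu$-almost everywhere. Choose $p\in\Pi_d$ with simple zeros at the jumps, positive where $f=\alpha$. Then $p(t)(x-f(t))$ is nonnegative $\mu$-almost everywhere and has integral zero. Hence $\mu=\mu_f$.

So a two-valued oscillation, like the one placed on $A$ in Proposition 2.3, would on its own be identified exactly by four powers. It is the surrounding staircases that hide it.

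### 3.1 A more general case

Theorem 3.1(b) remains true for approximate moments. Suppose only that $f\in\mathcal V$, $\mu\in\mathcal Y$ and
$$\Big|\int P\,d\mu-\int P\,d\mu_f\Big|\le\xi\,\|P\|_{[0,1]^2}\quad\text{for all }P\in\Pi_{m,n},\qquad\xi=n^{-2}\exp(-m^{2/3}).$$
Equality of moments was used twice. In the proof of (3.1) the test polynomial is bounded by $2$, so the additional error is $O(n^{-2})$. In (3.4) the test polynomial is bounded by $e^{C\sqrt m}$, which adds $C\xi e^{C\sqrt m}$ to the right side of (3.3). Since $\omega D\ge1/(mn)$, this term is $O((\omega D)^2)$, and it is absorbed in Step 5.

Thus (3.1), (3.2) and the bound $v(\mu)\le C/(n\log^3m)$ still hold.

### 3.2 Discussion

With infinitely many moments, the powers $i\ge3$ in the conditions of [11] carry no further information about whether $\mu$ lies on a trajectory. After truncation at $j\le n$, they do. For trajectories in $\mathcal V$ and $m\le n$, the first $m$ powers reduce the worst-case conditional variance by a factor of order $\log^3m$, and by no more. A guarantee with a better power of $n$ therefore needs assumptions beyond a bound on the variation.

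These are worst-case statements: the pair in Theorem 3.1(a) changes with $m$ and $n$, and an individual trajectory may be recovered much faster. The upper bounds concern genuine measures in $\mathcal Y$, and the estimator in Corollary 3.2 is not claimed to be efficient. We leave open whether the logarithmic gain persists for the pseudo-moments of a semidefinite relaxation of comparable degree, and what the sharp rate is when $m$ is much larger than $n$.
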